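\documentclass[11pt,letterpaper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsthm,amsmath,amssymb,mathtools,mathrsfs,dsfont}
\usepackage{enumitem}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\addtokomafont{disposition}{\normalfont\scshape}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathscr{P}}
\newcommand{\QQ}{\mathscr{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathds{R}}
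\newcommand{\E}{\mathds{E}}
\newcommand{\Prob}{\mathds{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\lc}{\preceq_{\textnormal{c}}}
\newcommand{\MT}{\mathsf{MT}}
\newcommand{\MCov}{\textnormal{MCov}}
\newcommand{\bary}{\operatorname{bary}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\aI}{\textnormal{(I)}}
\newcommand{\aM}{\textnormal{(M)}}
\newcommand{\aP}{\textnormal{(P)}}
\newcommand{\aT}{\textnormal{(T)}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{\LARGE An axiomatic characterization of $q$-Bass martingales and stretched Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract} \small \noindent \textsc{Abstract.}
Stretched Brownian motion and $q$-Bass martingales single out one martingale between two given marginals by comparison with a reference law that is fixed in advance. We show that on the real line neither a reference law nor a cost function has to be postulated. Consider a rule that selects one martingale transport for each pair of marginals. Our first main result is that the rule is consistent under changes of the initial law and under increasing payoffs, and satisfies a positivity condition, if and only if it selects the $q$-Bass martingales for a single atomless measure $q$ with full support.

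\smallskip

Our second main result is that such a rule has a time-consistent extension to continuous time if and only if $q$ is a stable law. The extension is then unique. Our third main result is that stretched Brownian motion is the only consistent selection of Markov martingales with continuous paths.

\bigskip

\noindent \textit{MSC 2020 subject classifications:} Primary 60G42, 60G44; secondary 49Q22, 60G52, 91G20.

\bigskip

\noindent \textit{Keywords and phrases:} martingale transport, Bass martingale, stretched Brownian motion, stable process, ordered group
\end{abstract}

\section{Introduction}

\subsection{Selection of martingale transports}

Denote by $\PP_1(\R)$ the probability measures on $\R$ with finite first moment, and let $\mu,\nu\in\PP_1(\R)$ be in convex order, $\mu\lc\nu$. We write $\MT(\mu,\nu)$ for the non-empty set of couplings $\pi(dx,dy)=\pi_x(dy)\,\mu(dx)$ of $\mu$ and $\nu$ with $\bary(\pi_x)\coloneqq\int y\,\pi_x(dy)=x$ for $\mu$-a.e.\ $x$. We call the measures $\pi_x$ the \textit{rows} of $\pi$. For measures with finite second moments and an atomless reference measure $q$, Tschiderer \cite{Tsc24} selects the unique solution of
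\begin{equation}\label{eq:primal}
\sup_{\pi\in\MT(\mu,\nu)}\int\MCov(\pi_x,q)\,\mu(dx),
\end{equation}
where $\MCov(p,q)$ is the largest value of $\E[YZ]$ over $Y\sim p$ and $Z\sim q$. For the standard Gaussian $q=\gamma$, the solution is the law of the endpoints of \textit{stretched Brownian motion} \cite{BVBHK20,HT19}.

\smallskip

Stretched Brownian motion is often called the canonical martingale between $\mu$ and $\nu$, on account of its many good properties. Its definition, however, has Brownian motion as an input, and \eqref{eq:primal} shows that other inputs are possible. We ask whether some of these properties determine it, and what place the solutions of \eqref{eq:primal} have among all conceivable selections.

\smallskip

We need the following facts from \cite[Theorem A.4]{BJ16}. Put $C_p(y)\coloneqq\int(z-y)^+\,p(dz)$. The pair $(\mu,\nu)$ is \textit{irreducible} if the open set $\{C_\mu<C_\nu\}$ is an interval of full $\mu$-measure. In general, let $I_k$ be the connected components of this set and $\mu_k\coloneqq\mu(\,\cdot\,\vert\,I_k)$. There are probability measures $\nu_k$ on the closure of $I_k$ such that the pairs $(\mu_k,\nu_k)$ are irreducible, and such that $\pi\in\MT(\mu,\nu)$ precisely when $\pi$ has first marginal $\mu$, acts on each $I_k$ by an element of $\MT(\mu_k,\nu_k)$, and leaves the remaining mass in place. The pairs $(\mu_k,\nu_k)$ are the \textit{irreducible components} of $(\mu,\nu)$.

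\smallskip

Throughout, ``increasing'' is meant in the weak sense. A \textit{payoff} is an increasing function $f\colon\R\to[-\infty,+\infty]$, and $f(p)$ denotes the image of a measure $p$ under $f$.

\begin{definition}\label{def:rule}
A \textit{rule} is a set $\cS$ of martingale transports which contains exactly one element of $\MT(\mu,\nu)$ for every pair $\mu\lc\nu$ in $\PP_1(\R)$. We consider three properties of a rule.
\begin{itemize}[leftmargin=2.6em]
\item[\aI] \textit{Initial law.} For every $\pi\in\cS$ with first marginal $\mu$ there is a Borel set $\Gamma$ with $\mu(\Gamma)=1$ such that $\pi_x(dy)\,\mu'(dx)\in\cS$ for all finitely supported probability measures $\mu'$ on $\Gamma$.
\item[\aM] \textit{Monotone payoffs.} If $\Law(X,Y)\in\cS$ and $f$ is a payoff with $f(Y)$ integrable, then $\Law\big(\E[f(Y)\,\vert\,X],f(Y)\big)\in\cS$.
\item[\aP] \textit{Positivity.} If $\mu,\nu$ are finitely supported and $(\mu,\nu)$ is irreducible, then the selected transport charges every point of $\supp\mu\times\supp\nu$.
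\end{itemize}
\end{definition}

Property \aI{} says that a selected transition kernel remains selected when it is started from another law. It plays the role of cyclical monotonicity in the absence of a cost function. To interpret \aM{}, think of $\cS$ as a procedure that calibrates a model to the marginals of a traded asset. A call option on the asset is itself a traded asset. Property \aM{} asks that calibrating the asset and then pricing the option give the same model as calibrating the option directly. Property \aP{} forbids the rule to exclude a transition that the marginals allow. We do not assume that $\cS$ solves an optimization problem, nor that it depends continuously, or even measurably, on the marginals.

\subsection{Characterization of \texorpdfstring{$q$}{q}-Bass martingales}

Let $\QQ$ be the set of atomless probability measures on $\R$ with support $\R$. No moments are required. As in \cite{Tsc24} we write $(f\star q)(a)\coloneqq\int f(a+z)\,q(dz)$. The next definition is the one-dimensional form of Tschiderer's, with $f$ in place of the derivative of a convex function.

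\begin{definition}\label{def:bass}
Let $q\in\QQ$. A martingale transport is a \textit{$q$-Bass martingale} if it is the law of
\begin{equation}\label{eq:bass}
\big((f\star q)(A),\,f(A+Z)\big),
\end{equation}
where $f\colon\R\to\R$ is increasing, $Z\sim q$, and $A$ is a real random variable independent of $Z$.
\end{definition}

Our first main result classifies the rules with the three properties above.

\begin{theorem}\label{thm:static}\
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item\label{it:direct} Let $q\in\QQ$. Every irreducible pair in $\PP_1(\R)$ is joined by exactly one $q$-Bass martingale. The rule $\cS^q$ which uses this transport on each irreducible component satisfies \aI{}, \aM{} and \aP{}. It solves \eqref{eq:primal} whenever $\nu$ and $q$ have finite second moments.
\item\label{it:converse} Conversely, every rule satisfying \aI{}, \aM{} and \aP{} is equal to $\cS^q$ for some $q\in\QQ$. The measure $q$ is unique up to the maps $z\mapsto m+\sigma z$ with $m\in\R$ and $\sigma>0$.
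\end{enumerate}
\end{theorem}

The main assertion is \ref{it:converse}. The independent noise $Z$, the sum $A+Z$, and the fact that one law $q$ serves for all marginals are all consequences of Definition \ref{def:rule}. In the proof, initial laws with two atoms produce a one-parameter family of homeomorphisms of $[0,1]$. Initial laws with three atoms force this family to be a group. The group turns out to be $(\R,+)$, and the distribution function of $q$ is one of its orbits.

\subsection{Continuous time}

We identify a process $M=(M_t)_{0\le t\le1}$ with its finite-dimensional distributions and write $(\cF_t)$ for its natural filtration.

\begin{definition}\label{def:dynamic}
A \textit{dynamic rule} is a set $\cD$ of Markov martingales, continuous in probability, which contains exactly one element with $M_0\sim\mu$ and $M_1\sim\nu$ for every pair $\mu\lc\nu$ in $\PP_1(\R)$. The laws of $(M_0,M_1)$, for $M\in\cD$, form its \textit{endpoint rule}. We consider the following properties, each required for all $M\in\cD$.
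\begin{itemize}[leftmargin=2.6em]
\item[\aI] There are conditional laws $\Prob_x$ of $M$ given $M_0=x$, and a Borel set $\Gamma$ with $M_0\in\Gamma$ a.s., such that $\int\Prob_x\,\mu'(dx)\in\cD$ for all finitely supported probability measures $\mu'$ on $\Gamma$.
\item[\aM] If $f$ is a payoff with $f(M_1)$ integrable, then $(\E[f(M_1)\,\vert\,\cF_t])_{0\le t\le1}\in\cD$.
\item[\aT] If $0\le s<t\le1$, then $(M_{s+r(t-s)})_{0\le r\le1}\in\cD$.
\end{itemize}
We say that $\cD$ satisfies \aP{} if its endpoint rule does.
\end{definition}

Property \aT{} is the time-consistency that stretched Brownian motion shares with McCann's displacement interpolation, see \cite[Proposition 2.5]{BVBHK20}.

\smallskip

Recall that $q$ is \textit{stable} if, for every $n$, the sum of $n$ independent copies of $Z\sim q$ has the law of $m_n+\sigma_nZ$ for some $m_n\in\R$ and $\sigma_n>0$. All non-degenerate stable laws belong to $\QQ$, except for the totally skewed ones of index less than one. For a stable $q\in\QQ$, let $L$ be the L\'evy process with $L_1\sim q$. We define $\cD^q$ by using on each irreducible component the martingale
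\begin{equation}\label{eq:levybass}
M_t=\E\big[f(A+L_1)\,\big\vert\,A+L_t\big],\qquad 0\le t\le1,
\end{equation}
where $f$ and $A$ belong to the $q$-Bass martingale of that component and $A$ is independent of $L$. Outside the components $M$ is constant.

\begin{theorem}\label{thm:stable}
A dynamic rule satisfies \aI{}, \aM{}, \aT{} and \aP{} if and only if it is equal to $\cD^q$ for a stable law $q\in\QQ$. In particular, for $q\in\QQ$, the rule $\cS^q$ is the endpoint rule of a dynamic rule satisfying \aI{}, \aM{} and \aT{} if and only if $q$ is stable, and this dynamic rule is then unique.
\end{theorem}

Tschiderer \cite{Tsc24} asks how to define $q$-Bass martingales in continuous time. For $q\in\QQ$, Theorem \ref{thm:stable} determines when this can be done consistently, and how. If the paths are continuous, then positivity is automatic and no free parameter remains.

\begin{theorem}\label{thm:sbm}
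Exactly one dynamic rule satisfies \aI{}, \aM{} and \aT{} and consists of martingales that have a version with continuous paths. It is $\cD^\gamma$, which selects stretched Brownian motion whenever the marginals have finite second moments.
\end{theorem}

These results are specific to the line. The direct analogue of \aM{} cannot hold in higher dimensions.

\begin{proposition}\label{prop:nogo}
Let $d\ge2$. No rule on $\R^d$ satisfies \aM{} for all maps $f=\nabla v$ with $v\colon\R^d\to\R$ smooth and convex.
\end{proposition}

\begin{remark}\
\begin{enumerate}[label=(\roman*)]
\item The three theorems hold, with the same proofs, for rules defined only on marginals with finite second moments, or only on compactly supported marginals. The payoffs in \aM{} are then restricted accordingly.
\item Neither \aM{} nor \aI{} can be omitted from Theorem \ref{thm:static}. Take $q,q'\in\QQ$ with $\cS^q\ne\cS^{q'}$. Using $q$ on the bounded intervals $I_k$ and $q'$ on the unbounded ones gives a rule with \aI{} and \aP{}. Using $q$ when $\mu_k$ is carried by at most two points, and $q'$ otherwise, gives a rule with \aM{} and \aP{}.
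\item We do not classify the rules that satisfy only \aI{} and \aM{}. Lemma \ref{lem:curves} describes their pairs of rows. In particular these rows are stochastically ordered, so that the $\mathcal W_1$-distance between $\pi_x$ and $\pi_{x'}$ is $\vert x-x'\vert$. \hfill$\diamond$
\end{enumerate}
\end{remark}

\subsection{Related literature}

The construction \eqref{eq:levybass} with Brownian motion and constant $A$ is due to Bass \cite{Bas83}. Its extension to general initial laws was developed in \cite{BVBHK20,BVBST23} and applied to calibration in \cite{CHL21}. Other distinguished martingale transports are constructed in \cite{BJ16,JM20,BBBL26}. Each of them is defined by a cost, an extremal property or an explicit formula. Two earlier results are close in spirit to Theorem \ref{thm:sbm}. Lowther \cite{Low08} characterizes a martingale by qualitative properties when the marginals are given at all times. De Meyer \cite{DM10} obtains Bass martingales started at a point as the common scaling limit of a class of optimization problems. We know of no earlier axiomatic characterization of stretched Brownian motion or of $q$-Bass martingales.

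\smallskip

For absolutely continuous $q$, the existence statement in Theorem \ref{thm:static}\ref{it:direct} was proved by Acciaio and Marini \cite{AM26a,AM26b}, who also obtain uniqueness under moment, regularity and support conditions. We need both statements for every $q\in\QQ$ and include short proofs. The existence proof follows their scheme of discretization and Helly selection. L\'evy reference processes are suggested in \cite[Section 1.4.7]{BVBHK20}, and \cite[Section 7]{AM26b} constructs Bass martingales over a given additive process and proves their optimality. In Theorem \ref{thm:stable} no reference process is given, and its existence is part of the conclusion. State-dependent reference laws are studied in \cite{Mar26}. In dimension $d\ge2$, even Gaussian Bass martingales are not determined by their marginals \cite{BHP26}.

\smallskip

Two of our tools have precedents in other fields. Recognizing a location family through the group formed by compositions of distribution functions and their inverses is an idea from measurement theory \cite{Lev70}. The comparison arguments in Proposition \ref{prop:exist} and Lemma \ref{lem:group} are of the kind used to invert demand systems for substitutes \cite{BGH13}.

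\section{Existence and properties of the \texorpdfstring{$q$}{q}-Bass rule}

We write $F_p$ for the distribution function of $p$, $Q_p$ for its left-continuous quantile function, and $\lambda$ for the uniform law on $[0,1]$. For $p\in\PP_1(\R)$ we put $H_p(u)\coloneqq\int_0^uQ_p\,d\lambda$. A pair $\mu\lc\nu$ is irreducible if and only if
\begin{equation}\label{eq:irr}
H_\mu>H_\nu\quad\text{on }(0,1),
\end{equation}
see \cite[Proposition 1.8]{AM26a}. We shall often use that two stochastically ordered measures with the same barycenter are equal.

\smallskip

In this section we fix $q\in\QQ$ and $Z\sim q$, and we regard $F\coloneqq F_q$ as a homeomorphism from $[-\infty,+\infty]$ onto $[0,1]$. Let $f\colon\R\to\R$ be increasing and not constant. The points $a$ for which $f(a+Z)$ is integrable form an interval, and on this interval $f\star q$ is strictly increasing because $q$ has full support. Hence the row of \eqref{eq:bass} at $x=(f\star q)(a)$ is $\Law(f(a+Z))$.

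\subsection{The irreducible case}

\begin{proposition}\label{prop:exist}
If $(\mu,\nu)$ is irreducible, then $\MT(\mu,\nu)$ contains exactly one $q$-Bass martingale.
\end{proposition}

\begin{proof}
Let $U\sim\lambda$ be independent of $Z$. For an increasing function $a\colon(0,1)\to\R$, the distribution function $G_a$ of $a(U)+Z$ is continuous and strictly increasing. Put
\[
W_a\coloneqq G_a\big(a(U)+Z\big)\sim\lambda,\qquad Y_a\coloneqq Q_\nu(W_a)\sim\nu,\qquad H^a(u)\coloneqq\E\big[Y_a\one_{\{U\le u\}}\big].
\]
These objects do not change when a constant is added to $a$. In \eqref{eq:bass} we may take $A=a(U)$, and the terminal law is $\nu$ if and only if $f(A+Z)=Y_a$ a.s. As $\E[Y_a\,\vert\,U]$ is an increasing function of $U$, the $q$-Bass martingales in $\MT(\mu,\nu)$ are the laws of $(Q_\mu(U),Y_a)$ for those $a$ with $\E[Y_a\,\vert\,U]=Q_\mu(U)$, that is, with $H^a=H_\mu$.

\smallskip

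\noindent\textit{Uniqueness.} Let $a$ and $\tilde a$ be two solutions, and suppose that $a-\tilde a$ is not a.e.\ constant. After adding a constant to $a$, the event $E\coloneqq\{a(U)>\tilde a(U)\}$ has probability in $(0,1)$. Fix $w\in(0,1)$ and put $b\coloneqq G_a^{-1}(w)$, $\tilde b\coloneqq G_{\tilde a}^{-1}(w)$, so that $\Prob(W_a>w\,\vert\,U)=1-F(b-a(U))$. If $b\le\tilde b$, then $b-a(U)<\tilde b-\tilde a(U)$ on $E$. If $b>\tilde b$, then $b-a(U)>\tilde b-\tilde a(U)$ on the complement of $E$. Since $W_a$ and $W_{\tilde a}$ have the same law, in both cases
\[
\Prob(E,\,W_a>w)>\Prob(E,\,W_{\tilde a}>w).
\]
Integration against the non-zero measure $dQ_\nu(w)$ gives $\E[Y_a\one_E]>\E[Y_{\tilde a}\one_E]$. But both sides equal $\E[Q_\mu(U)\one_E]$. Hence $a-\tilde a$ is a.e.\ constant and $Y_a=Y_{\tilde a}$.

\smallskip

\noindent\textit{Existence.} We start with two observations. First, if $a_n\to a$ a.e., then $G_{a_n}\to G_a$ uniformly and $Y_{a_n}\to Y_a$ a.s. All these variables have law $\nu$, so the convergence holds in $L^1$ and $H^{a_n}\to H^a$ uniformly.

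Second, let $\omega(\varepsilon)$ be the supremum of $\int_S\vert Q_\nu\vert\,d\lambda$ over $\lambda(S)\le\varepsilon$, which tends to $0$ with $\varepsilon$. For $b\in\R$, $R>0$ and $u\coloneqq\Prob(a(U)\le b)$ we have
\begin{equation}\label{eq:cut}
H^a(u)-H_\nu(u)\le2\omega(\varepsilon),\qquad\text{where }\varepsilon\coloneqq\Prob\big(\vert a(U)-b\vert\le R\big)+\Prob\big(\vert Z\vert>R\big).
\end{equation}
Indeed, the event $E'\coloneqq\{a(U)+Z\le b\}$ satisfies $\E[Y_a\one_{E'}]=H_\nu(\Prob(E'))$, and it differs from $\{U\le u\}$ by a set of probability at most $\varepsilon$.

Fix $n\ge2$. For $\xi\in[0,\ell]^{n-1}$ put $a_\xi\coloneqq\sum_i\xi_i\one_{(i/n,1)}$ and $\Delta_i(\xi)\coloneqq H^{a_\xi}(i/n)-H_\mu(i/n)$. We choose $\ell$ so large that $\xi_i=\ell$ implies $\Delta_i(\xi)<0$. This is possible by \eqref{eq:irr} and \eqref{eq:cut}, with $b$ the midpoint of the $i$-th jump and $R=\ell/3$. By Brouwer's theorem, some $\xi$ is equal to the projection of $\xi+\Delta(\xi)$ onto the cube. For this $\xi$ we have $\Delta_i(\xi)\le0$ for all $i$, with equality if $\xi_i>0$. So $H^{a_\xi}$ agrees with the convex function $H_\mu$ at $0$, at $1$ and at the jumps of $a_\xi$, and it is affine in between. It follows that $H^{a_\xi}\ge H_\mu$, and therefore $\Delta(\xi)=0$. The functions $a_n\coloneqq a_\xi-a_\xi(1/2)$ thus satisfy $H^{a_n}\ge H_\mu$ and $H^{a_n}\to H_\mu$.

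Given $\delta\in(0,1/2)$, choose $N$ and $R$ with
\[
2\omega\big(1/N+\Prob(\vert Z\vert>R)\big)<\min_{[\delta,1-\delta]}(H_\mu-H_\nu).
\]
If the interval $(a_n(\delta),a_n(1-\delta))$ were longer than $3NR$, it would contain $N$ disjoint intervals of the form $[b-R,b+R]$. One of them would contain $a_n(U)$ with probability at most $1/N$, contradicting \eqref{eq:cut}. Hence $(a_n)$ is bounded on compact subsets of $(0,1)$. By Helly's theorem a subsequence converges to an increasing function $a$, and $H^a=H_\mu$.
\end{proof}

The rule $\cS^q$ is therefore well-defined.

\subsection{Compatible measures}

We show that membership in $\cS^q$ can be tested on two rows at a time. For $s\in\R$ put
\begin{equation}\label{eq:gs}
g_s(u)\coloneqq F\big(F^{-1}(u)-s\big),\qquad0\le u\le1.
\end{equation}
We call probability measures $p,p'$ on $\R$ \textit{$q$-shifts} of each other if $F_{p'}=g_s\circ F_p$ for some $s\in\R$. Equivalently, $p=\Law(f(Z))$ and $p'=\Law(f(s+Z))$ for an increasing $f\colon\R\to\R$; one may take $f=Q_p\circ F$. This is an equivalence relation, and $q$-shifts have the same support and the same set of atoms. We call $p,p'$ \textit{separated} if, for some $c\in\R$, one of them is carried by $(-\infty,c]$ and the other by $[c,\infty)$. They are \textit{$q$-compatible} if they are $q$-shifts of each other or separated. Compatible measures are stochastically ordered, and their images under an a.e.\ finite payoff are again compatible.

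\begin{lemma}\label{lem:rows}
A transport $\pi\in\MT(\mu,\nu)$ belongs to $\cS^q$ if and only if there is a set $\Gamma$ of full $\mu$-measure such that the rows $\pi_x$, $x\in\Gamma$, are pairwise $q$-compatible.
\end{lemma}

\begin{proof}
Let $\pi\in\cS^q$. Rows from the same irreducible component are $q$-shifts of each other, and all other pairs of rows are separated.

Conversely, let $\Gamma$ be as stated, with $\bary(\pi_x)=x$ on $\Gamma$. Let $J(x)$ be the interior of the convex hull of $\supp\pi_x$. Then $x\in J(x)$ unless $\pi_x=\delta_x$. Any two of the intervals $J(x)$ are equal or disjoint, so the non-empty ones form a countable family $(J_k)$. If $x\in\Gamma\cap J_k$, then $\pi_x$ is not separated from any row $\pi_{x'}$ with $J(x')=J_k$. Hence all rows over $\Gamma\cap J_k$ are $q$-shifts of one of them:
\[
\pi_x=\Law\big(f_k(a_k(x)+Z)\big),\qquad x\in\Gamma\cap J_k,
\]
where $a_k$ is the inverse of the strictly increasing function $f_k\star q$. Thus $\pi$ acts on $J_k$ by a $q$-Bass martingale. Finally,
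\[
C_\nu(y)-C_\mu(y)=\int\big(C_{\pi_x}(y)-(x-y)^+\big)\,\mu(dx),
\]
and the non-negative integrand is positive exactly when $y\in J(x)$. So the intervals $J_k$ of positive $\mu$-measure are the intervals $I_k$ of the irreducible decomposition, and $\pi\in\cS^q$ by Proposition \ref{prop:exist}.
\end{proof}

The next lemma recovers $q$ from the relation of compatibility. We write $\tau_a\rho$ for the image of $\rho$ under $y\mapsto y+a$.

\begin{lemma}\label{lem:translates}
Let $\rho$ be a probability measure that is $q$-compatible with $\tau_a\rho$ for all $a\in\R$. Then $\rho=\Law(m+\sigma Z)$ for some $m\in\R$ and $\sigma\ge0$. Every $\rho'$ that is $q$-compatible with all the measures $\tau_a\rho$ has the form $\Law(m'+\sigma Z)$, with the same $\sigma$.
\end{lemma}

\begin{proof}
Suppose that $\rho$ is not a Dirac measure. For small $a$, the measures $\rho$ and $\tau_a\rho$ are not separated, so they have the same support. Hence $\supp\rho=\R$, and no measure is separated from $\rho$. The increasing function $b\coloneqq F^{-1}\circ F_\rho$ is therefore finite and satisfies $b(y-a)=b(y)-s(a)$ for all $y,a\in\R$ and some function $s$. This function is additive and monotone, hence linear. So $b(y)=(y-m)/\sigma$ with $\sigma>0$, which means that $\rho=\Law(m+\sigma Z)$. The $q$-shifts of this measure are its translates, which gives the claim about $\rho'$.

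If $\rho$ is a Dirac measure, then so is $\rho'$. Otherwise $\rho'$ would not be compatible with a Dirac measure located in the interior of the convex hull of $\supp\rho'$.
\end{proof}

\subsection{Proof of the first part of Theorem \ref{thm:static}}\label{sec:direct}

\begin{proof}[Proof of Theorem \ref{thm:static}\ref{it:direct}]
Existence and uniqueness are Proposition \ref{prop:exist}. Property \aI{} follows from Lemma \ref{lem:rows}. Property \aP{} holds because the rows of a $q$-Bass martingale all have the same set of atoms.

For \aM{}, let $\pi=\Law(X,Y)\in\cS^q$. For $x$ in a set of full measure, the measures $f(\pi_x)$ belong to $\PP_1(\R)$ and are pairwise compatible. Being stochastically ordered, they are determined by their barycenters. Hence $f(\pi_X)$ is a function of $X'\coloneqq\E[f(Y)\,\vert\,X]$, and so it is the conditional law of $f(Y)$ given $X'$. Lemma \ref{lem:rows} gives $\Law(X',f(Y))\in\cS^q$.

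For optimality we may assume that $(\mu,\nu)$ is irreducible. Let $(X,Y)$ be the pair \eqref{eq:bass}, take $\pi'\in\MT(\mu,\nu)$, and put $Y'\coloneqq Q_{\pi'_X}(F(Z))$. The values of the two transports in \eqref{eq:primal} are $\E[YZ]$ and $\E[Y'Z]$. Let $c_n$ be the projection onto $[-n,n]$. The variables $Y$ and $Y'$ have the same law, and $Y$ is comonotone with $A+Z$. Hence $\E[(Y-Y')c_n(A+Z)]\ge0$. As $\E[Y-Y'\,\vert\,A]=0$, we obtain
\[
\E\big[(Y-Y')\big(c_n(A+Z)-c_n(A)\big)\big]\ge0.
\]
The second factor is bounded by $\vert Z\vert$ in absolute value and tends to $Z$. Dominated convergence gives $\E[YZ]\ge\E[Y'Z]$.
\end{proof}

\section{Proof of the characterization result}\label{sec:char}

In Subsections \ref{sec:two} to \ref{sec:converse}, $\cS$ is a rule satisfying \aM{}. Properties \aI{} and \aP{} are assumed only where stated.

\subsection{Two starting points}\label{sec:two}

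For $p,p'\in\PP_1(\R)$ consider the martingale transport
\[
[p,p']\coloneqq\tfrac12\,\delta_{\bary(p)}\otimes p+\tfrac12\,\delta_{\bary(p')}\otimes p'.
\]
The \textit{average} of the pair $(p,p')$ is $(p+p')/2$, and its \textit{gap} is $\bary(p')-\bary(p)=\int(F_p-F_{p'})\,dy$. Together they determine the marginals of $[p,p']$. We call the pair \textit{admissible} if $[f(p),f(p')]\in\cS$ for every payoff $f\in L^1(p+p')$.

Admissibility is symmetric and is preserved by integrable payoffs. Every pair $(p,p)$ is admissible, because there is only one transport from a Dirac measure to a given law. By \aM{}, a pair with non-zero gap is admissible as soon as $[p,p']\in\cS$. This has two consequences. If \aI{} holds, then any two rows $\pi_x,\pi_{x'}$ with $x,x'\in\Gamma$ form an admissible pair. And, by the definition of a rule,
\begin{equation}\label{eq:exun}
\begin{gathered}
\text{for every pair with non-zero gap there is exactly one}\\[-2pt]
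\text{admissible pair with the same average and the same gap.}
\end{gathered}
\end{equation}

We first show that \eqref{eq:exun} forces monotonicity.

\begin{lemma}\label{lem:order}
If $(p,p')$ and $(r,r')$ are admissible pairs with the same average $\nu$, then $p$ and $r$ are stochastically ordered.
\end{lemma}

\begin{proof}
Suppose that $F_p-F_r$ has strictly opposite signs at two points $c_1<c_2$. After applying the payoff $\one_{(c_1,\infty)}+\one_{(c_2,\infty)}$, we may assume that $\supp\nu=\{0,1,2\}$ and that these points are $0$ and $1$. Encode an admissible pair $(\rho,\rho')$ with average $\nu$ by the vector
\[
D\coloneqq\big(F_\rho(0)-F_{\rho'}(0),\,F_\rho(1)-F_{\rho'}(1)\big)=2\big(F_\rho(0)-F_\nu(0),\,F_\rho(1)-F_\nu(1)\big).
\]
These vectors form a symmetric set $\mathfrak D\subseteq\R^2$. For $\delta\in(0,\infty)^2$, the map sending $0,1,2$ to $0,\delta_1,\delta_1+\delta_2$ and its inverse are both restrictions of payoffs. They give a bijection between the admissible pairs for the two averages, and the image of the pair encoded by $D$ has gap $\langle D,\delta\rangle$. A measure that is not a Dirac measure is the average of pairs with arbitrarily small positive gap. So \eqref{eq:exun} yields, for every $\delta\in(0,\infty)^2$:
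\begin{enumerate}[label=(\alph*)]
\item\label{it:a} if $D,D'\in\mathfrak D$ and $\langle D,\delta\rangle=\langle D',\delta\rangle\ne0$, then $D=D'$;
\item\label{it:b} $\langle\,\cdot\,,\delta\rangle$ takes arbitrarily small positive values on $\mathfrak D$.
\end{enumerate}
Call a vector \textit{mixed} if its coordinates have strictly opposite signs. Equivalently, it is non-zero and orthogonal to some $\delta\in(0,\infty)^2$.

We claim that no $D\in\mathfrak D$ is mixed. Otherwise choose $\delta$ with $\langle D,\delta\rangle=0$ and, by \ref{it:b}, some $D'\in\mathfrak D$ with
\begin{equation}\label{eq:small}
0<\langle D',\delta\rangle<\vert D_1\vert\delta_1+\vert D_2\vert\delta_2.
\end{equation}
Then $D$ and $D'$ are linearly independent. If $D'-D$ were orthogonal to some $\delta'\in(0,\infty)^2$, then \ref{it:a} would give $\langle D,\delta'\rangle=\langle D',\delta'\rangle=0$, which is impossible. So $D'$ is comparable with $D$ in the coordinatewise order, and $\langle D'-D,\delta\rangle>0$ shows that $D'\ge D$. The same argument gives $D'\ge-D$. This contradicts \eqref{eq:small} and proves the claim.

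Now let $D$ and $D'$ encode $(p,p')$ and $(r,r')$. Their difference is mixed, hence orthogonal to some $\delta\in(0,\infty)^2$. By \ref{it:a}, both vectors are orthogonal to $\delta$. Neither is mixed, so both vanish, a contradiction.
\end{proof}

Consider the average $\lambda$. The uniform laws on $[0,1/2]$ and $[1/2,1]$ form a pair with gap $1/2$, and mixing with $(\lambda,\lambda)$ produces all smaller positive gaps. By \eqref{eq:exun} and Lemma \ref{lem:order}, for each $\theta\in[-1,1]$ there is exactly one admissible pair with average $\lambda$ and gap $\theta/2$. By symmetry we may write it as $(p_\theta,p_{-\theta})$. Let $K_\theta$ be the distribution function of $p_\theta$ on $[0,1]$. Then
\[
K_\theta(w)+K_{-\theta}(w)=2w,\qquad\bary(p_\theta)=\tfrac12-\tfrac\theta4,\qquad K_0(w)=w,\qquad K_1(w)=\min(2w,1).
\]
By Lemma \ref{lem:order}, $K_\theta$ is increasing in $\theta$. So $\theta\mapsto K_\theta$ is continuous in $L^1(\lambda)$, and hence in the uniform norm, because each $K_\theta$ is $2$-Lipschitz. Since $K_\theta(1/2)=1$ forces $p_\theta=p_1$, we also have
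\begin{equation}\label{eq:half}
0<K_\theta(1/2)<1\qquad\text{for }\vert\theta\vert<1.
\end{equation}
Define the curves
\[
\Lambda_\theta\coloneqq\big\{(K_\theta(w),K_{-\theta}(w))\colon0\le w\le1\big\},\qquad-1\le\theta\le1.
\]
We say that two probability measures $p,p'$ on $\R$ \textit{lie on} $\Lambda_\theta$ if $(F_p(y),F_{p'}(y))\in\Lambda_\theta$ for all $y\in\R$. Such measures are stochastically ordered. Two measures lie on $\Lambda_1$ or $\Lambda_{-1}$ precisely when they are separated.

\begin{lemma}\label{lem:curves}
A pair in $\PP_1(\R)$ is admissible if and only if it lies on some $\Lambda_\theta$. The set of pairs of probability measures that lie on some $\Lambda_\theta$ is weakly closed.
\end{lemma}

\begin{proof}
Fix $\nu\in\PP_1(\R)$ and regard $Q_\nu$ as a payoff. The pair $(Q_\nu(p_\theta),Q_\nu(p_{-\theta}))$ is admissible and has distribution functions $K_{\pm\theta}\circ F_\nu$. It is the only pair with average $\nu$ that lies on $\Lambda_\theta$, which proves sufficiency. Its gap is
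\[
\int(K_\theta-K_{-\theta})\big(F_\nu(y)\big)\,dy.
\]
Every pair with average $\nu$ satisfies $\vert F_p-F_{p'}\vert\le2\min(F_\nu,1-F_\nu)$. This bound is integrable and is attained for $\theta=\pm1$. So the gap above is continuous in $\theta$ and takes every value that is possible for the average $\nu$. Given an admissible pair with average $\nu$, choose $\theta$ so that the gaps agree. By Lemma \ref{lem:order} the two pairs are equal.

Closedness follows from the compactness of $[-1,1]$ and the continuity of $\theta\mapsto K_\theta$, first at the common continuity points of the limiting distribution functions and then everywhere by right-continuity.
\end{proof}

The next lemma is the only place in this section where \aP{} is used.

\begin{lemma}\label{lem:strict}
If $\cS$ satisfies \aP{}, then
\begin{equation}\label{eq:strict}
K_\theta\text{ is strictly increasing on $[0,1]$ for all }\vert\theta\vert<1.
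\end{equation}
\end{lemma}

\begin{proof}
Let $0<\theta<1$ and $0<w_1<w_2<1$. Choose $w_0$ with $K_\theta(w_0)>K_{-\theta}(w_0)$, and let $f$ be an increasing step function which jumps exactly at $w_0,w_1,w_2$ and $1/2$. The transport $[f(p_\theta),f(p_{-\theta})]\in\cS$ has finitely supported marginals $\mu,\nu$, and $\mu$ has two atoms. Since $K_\theta\le K_1$, with strict inequality at $1/2$,
\[
H_\mu(1/2)=\tfrac12\int f\,dp_\theta>\tfrac12\int f\,dp_1=H_\nu(1/2).
\]
The function $H_\mu-H_\nu$ vanishes at $0$ and $1$ and is concave on each half of $[0,1]$. So \eqref{eq:irr} holds. By \aP{}, both $p_\theta$ and $p_{-\theta}$ charge every step of $f$ in $[0,1]$. In particular they charge $(w_1,w_2)$.
\end{proof}

\subsection{Three starting points}

Assume \eqref{eq:strict}. For $\vert\theta\vert<1$, the curve $\Lambda_\theta$ is the graph of the increasing homeomorphism $h_\theta\coloneqq K_{-\theta}\circ K_\theta^{-1}$ of $[0,1]$. We have $h_0=\mathrm{id}$ and $h_{-\theta}=h_\theta^{-1}$. The map $\theta\mapsto h_\theta$ is pointwise decreasing and continuous in the uniform norm. The parameter can be read off from
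\begin{equation}\label{eq:area}
\int_0^1h_\theta(u)\,du=\int_0^1\big(2w-K_\theta(w)\big)\,dK_\theta(w)=\frac{1-\theta}2.
\end{equation}
In particular, $h_\theta(1/2)$ tends to $0$ as $\theta\to1$ and to $1$ as $\theta\to-1$.

\begin{lemma}\label{lem:group}
If \aI{} and \eqref{eq:strict} hold, then $\cH\coloneqq\{h_\theta\colon\vert\theta\vert<1\}$ is a group under composition.
\end{lemma}

\begin{proof}
Let $\theta,\eta\in(0,1)$. There are unique increasing homeomorphisms $F_1,F_2,F_3$ of $[0,1]$ with
\begin{equation}\label{eq:triple}
F_2=h_\theta\circ F_1,\qquad F_3=h_\eta\circ F_2,\qquad F_1(w)+F_2(w)+F_3(w)=3w.
\end{equation}
They are the distribution functions of measures $r_1,r_2,r_3$ with barycenters $x_1<x_2<x_3$. These measures are the rows of a martingale transport from the uniform law on $\{x_1,x_2,x_3\}$ to $\lambda$. We show that this is the transport that $\cS$ selects.

Let $\tilde r_1,\tilde r_2,\tilde r_3$ be the rows of the selected transport, with distribution functions $\tilde F_i$. By \aI{} they are pairwise admissible, so $\tilde F_1\ge\tilde F_2\ge\tilde F_3$. If $\tilde r_1$ and $\tilde r_2$ were separated, then $\tilde r_1$ would be uniform on $[0,1/3]$ and $x_1=1/6$. This is impossible, since $r_1\le3\lambda$ has support $[0,1]$. In the same way $\tilde r_2$ and $\tilde r_3$ are not separated. By Lemma \ref{lem:curves}, the functions $\tilde F_i$ satisfy \eqref{eq:triple} for some parameters $\tilde\theta,\tilde\eta\in(-1,1)$.

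To prove that $F_i=\tilde F_i$ we use only \eqref{eq:triple} and the equality of the barycenters. The two triples enter symmetrically, so we may assume that $\theta\ge\tilde\theta$.
\begin{itemize}
\item Suppose that $\eta\ge\tilde\eta$. If $F_1(w)<\tilde F_1(w)$, then $F_2(w)<\tilde F_2(w)$ and $F_3(w)<\tilde F_3(w)$, although both triples sum to $3w$. So $F_1\ge\tilde F_1$, and equality holds because the barycenters agree. It follows that $F_2\le\tilde F_2$, and again equality holds.
\item Suppose that $\eta\le\tilde\eta$. If $F_2(w)>\tilde F_2(w)$, then $F_1(w)>\tilde F_1(w)$ and $F_3(w)>\tilde F_3(w)$, which is impossible. So $F_2\le\tilde F_2$, and equality holds. It follows that $F_1\ge\tilde F_1$, and again equality holds.
\end{itemize}
In both cases the triples coincide. Hence $(r_1,r_3)$ is admissible. As $F_3=h_\eta\circ h_\theta\circ F_1$, Lemma \ref{lem:curves} gives $h_\eta\circ h_\theta=h_{\zeta(\theta,\eta)}$ for some $\zeta(\theta,\eta)\in[\max(\theta,\eta),1)$.

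This is trivially true also if $\theta$ or $\eta$ vanishes. By \eqref{eq:area}, $\zeta$ is continuous on $[0,1)^2$. So both $\zeta(\theta,\,\cdot\,)$ and $\zeta(\,\cdot\,,\theta)$ map $[0,1)$ onto $[\theta,1)$. This means that $h_{\theta'}\circ h_\theta^{-1}$ and $h_\theta^{-1}\circ h_{\theta'}$ belong to $\cH$ whenever $0\le\theta\le\theta'<1$. Taking inverses covers all remaining products.
\end{proof}

\subsection{Proof of the second part of Theorem \ref{thm:static}}\label{sec:converse}

We use H\"older's theorem \cite[Chapter IV]{Fuc63}: a group with an Archimedean total order that is invariant under left and right multiplication is isomorphic, as an ordered group, to a subgroup of $(\R,+)$.

\begin{proof}[Proof of Theorem \ref{thm:static}\ref{it:converse}]
By Lemmas \ref{lem:strict} and \ref{lem:group}, $\cH$ is a group. Order it by the parameter $\theta$. This is the reverse of the pointwise order, so it is invariant under composition on both sides. As an ordered set, $\cH$ is an open interval. The order is Archimedean: if the powers of some $h_\theta$ with $\theta>0$ were bounded, their supremum $h$ would satisfy $h_\theta\circ h=h$. By H\"older's theorem $\cH$ is isomorphic to a subgroup of $\R$. This subgroup is not cyclic, hence it is dense, and it has the least upper bound property. So it is all of $\R$.

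We can therefore write $\cH=\{g_s\colon s\in\R\}$, where $g_s\circ g_{s'}=g_{s+s'}$ and $g_s=h_{\theta(s)}$ for an increasing homeomorphism $\theta\colon\R\to(-1,1)$. Define
\[
F(z)\coloneqq g_{-z}(1/2),\qquad z\in\R.
\]
This function is continuous and increasing, with limits $0$ and $1$. It is injective, since otherwise $1/2$ would be fixed by some $g_s$ with $s>0$ and hence by all $g_{ns}$. So $F$ is the distribution function of some $q\in\QQ$. The group law gives $g_s(F(z))=F(z-s)$, which is \eqref{eq:gs}. We conclude that
\begin{equation}\label{eq:same}
\text{two measures lie on some $\Lambda_\theta$ if and only if they are $q$-compatible.}
\end{equation}
By \aI{} and Lemmas \ref{lem:curves} and \ref{lem:rows}, we get $\cS\subseteq\cS^q$. Both sets are rules, so they are equal.

A map $z\mapsto m+\sigma z$ with $\sigma>0$ can be absorbed into $f$ and $A$, so it does not change $\cS^q$. Conversely, suppose that $\cS^{q'}=\cS^q$, and let $e\coloneqq\arctan$. For $a\ne0$, the transport $[e(q'),e(\tau_aq')]$ belongs to $\cS^{q'}$, so its rows are $q$-compatible by Lemma \ref{lem:rows}. Hence $q'$ is $q$-compatible with all its translates, and Lemma \ref{lem:translates} applies.
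\end{proof}

\subsection{Proof of Proposition \ref{prop:nogo}}

\begin{proof}[Proof of Proposition \ref{prop:nogo}]
Let $\Omega$ be the set of tuples $y=(y_1,\dots,y_6)$ of distinct points of $\R^d$ with $y_1+y_2+y_3\ne y_4+y_5+y_6$. It is the complement of finitely many subspaces of codimension $d\ge2$, so it is connected. Put $\pi^y\coloneqq[p,p']$, where $p$ is uniform on the first three points and $p'$ on the last three.

Suppose that $\cS$ is a rule with the stated property. For $y,y'$ in a sufficiently small neighbourhood of a given element of $\Omega$, the function
\[
v(x)\coloneqq\tfrac12\vert x\vert^2+\sum_{j=1}^6\chi(x-y_j)\,\langle y'_j-y_j,x-y_j\rangle
\]
is convex and satisfies $\nabla v(y_j)=y'_j$. Here $\chi$ is a fixed smooth function with small support that equals $1$ near $0$. So $\pi^y\in\cS$ implies $\pi^{y'}\in\cS$, and the set $\{y\in\Omega\colon\pi^y\in\cS\}$ is open and closed.

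Identify $\R$ with a coordinate axis. For $y=(1,2,3,4,5,6)$, the transport $\pi^y$ is the only martingale transport between its marginals. Hence $\pi^y\in\cS$ for all $y\in\Omega$. But $(1,2,6,3,4,5)$ and $(1,3,5,2,4,6)$ give two different transports with the same marginals.
\end{proof}

\section{Consistent rules in continuous time}

If a dynamic rule $\cD$ satisfies \aI{} and \aM{}, then so does its endpoint rule. The curves $\Lambda_\theta$ of Section \ref{sec:char} are therefore defined. We write $\Prob^\nu$ for the element of $\cD$ that starts at $\bary(\nu)$ and has terminal law $\nu$.

\begin{lemma}\label{lem:dyn}
Let $\cD$ satisfy \aI{}, \aM{} and \aT{}. Let $M\in\cD$ and $\Pi_t\coloneqq\Law(M_1\,\vert\,\cF_t)$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item\label{it:chain} For $t<1$, any two measures in the support of the law of $\Pi_t$ lie on some $\Lambda_\theta$.
\item\label{it:filt} Let $f$ be a payoff that is strictly increasing on an interval carrying $M_1$, with $f(M_1)$ integrable. Then the martingale $\E[f(M_1)\,\vert\,\cF_t]$ generates $(\cF_t)$ up to null sets.
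\item\label{it:restart} For $s<1$, the conditional law of $(M_{s+r(1-s)})_{0\le r\le1}$ given $\cF_s$ is $\Prob^{\Pi_s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \aT{}, the law of $(M_t,M_1)$ belongs to the endpoint rule. By the Markov property, $\Pi_t$ is its row at $M_t$. Now \ref{it:chain} follows from \aI{} and Lemma \ref{lem:curves}. In particular the rows are stochastically ordered, so $\int f\,d\Pi_t$ is a.s.\ a strictly increasing function of $M_t$. The latter also holds for $t=1$, which proves \ref{it:filt}. For \ref{it:restart}, apply \aT{} on $[s,1]$, then \aI{} with $\mu'$ a Dirac measure, and use the Markov property.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stable}}

We use the following classical fact, see \cite[Section VI.1]{Fel71} or \cite[Chapter 3]{Sat99}. If $q$ is stable and non-degenerate, there is $\kappa\ge1/2$ such that the L\'evy process with law $q$ at time $1$ has, at each time $t>0$, the law of $t^\kappa Z$ plus a constant, where $Z\sim q$. The index of $q$ is $1/\kappa$.

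\begin{proof}[Proof of Theorem \ref{thm:stable}]
\textit{The rules $\cD^q$ have the four properties.} Let $q\in\QQ$ be stable. On the component $I_k$ we have $M_t=f_t(A+L_t)$, where $f_t(b)\coloneqq\E[f(b+L_{1-t})]$ and $f$ is not constant. For $0<t<1$, the variables $A+L_t$ and $L_{1-t}$ have full support. So $f_t$ is finite on $\R$, strictly increasing, and takes its values in $I_k$. The same holds for $f_0$ on an interval carrying $A$. Thus for $t<1$ the value of $M_t$ determines both the component and $A+L_t$, and $M$ is a Markov martingale. It is continuous in probability by martingale convergence, because the augmented filtration of $A+L$ is left- and right-continuous at fixed times. The endpoint rule is $\cS^q$, which gives \aP{}.

Given $M_0=x$, the process $M$ has the law of $(\E[Q_{\pi_x}(F_q(L_1))\,\vert\,L_t])_t$, which is $\Prob^{\pi_x}$. So $\cD^q$ consists of the mixtures $\int\Prob^{\pi_x}\,\mu(dx)$ with $\pi\in\cS^q$, and \aI{} is inherited from $\cS^q$. For a payoff $g$, the martingale $\E[g(M_1)\,\vert\,\cF_t]$ has law $\int\Prob^{g(\pi_x)}\,\mu(dx)$. By Subsection \ref{sec:direct}, its endpoint law belongs to $\cS^q$ and has rows $g(\pi_x)$. This gives \aM{}.

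For \aT{}, put $c\coloneqq(t-s)^\kappa$. By stability, $L_{s+r(t-s)}-L_s=cL'_r+rm$ for a constant $m$ and a copy $L'$ of $L$ that is independent of $A+L_s$. Hence on each component
\[
M_{s+r(t-s)}=\E\big[\tilde f(\tilde A+L'_1)\,\big\vert\,\tilde A+L'_r\big],\qquad\tilde A\coloneqq\frac{A+L_s}c,\quad\tilde f(b)\coloneqq f_t(cb+m).
\]
The rows of $\Law(M_s,M_t)$ over $I_k$ are therefore $q$-shifts of each other, carried by the closure of $I_k$. By Lemma \ref{lem:rows} this law belongs to $\cS^q$, and the display shows that the restricted process is the corresponding mixture.

\medskip

\noindent\textit{There are no other such rules.} Let $\cD$ satisfy \aI{}, \aM{}, \aT{} and \aP{}. By Theorem \ref{thm:static} its endpoint rule is $\cS^q$ for some $q\in\QQ$, and \eqref{eq:same} holds. Let $Z\sim q$ and $e\coloneqq\arctan$. Take $M\sim\Prob^{e(q)}$ and put
\[
B\coloneqq e^{-1}(M_1)\sim q,\qquad R_t\coloneqq\Law(B\,\vert\,\cF_t).
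\]
By \aM{}, for every increasing $f\in L^1(q)$,
\begin{equation}\label{eq:dirac}
\big(\E[f(B)\,\vert\,\cF_t]\big)_{0\le t\le1}\sim\Prob^{f(q)}.
\end{equation}
Together with Lemma \ref{lem:dyn}\ref{it:filt} this gives the following principle. If $\varphi\colon\R\to\R$ is bounded, continuous and strictly increasing, and $N\sim\Prob^{\varphi(q)}$ has natural filtration $(\cF^N_t)$, then
\begin{equation}\label{eq:principle}
\big(\Law(\varphi^{-1}(N_1)\,\vert\,\cF^N_t)\big)_{0\le t\le1}\text{ has the same law as }(R_t)_{0\le t\le1}.
\end{equation}

\smallskip

\noindent\textit{Step 1: construction of the driving process.} Fix $0<t<1$. For $a\ne0$, let $M^a\in\cD$ have endpoint law $[e(q),e(\tau_aq)]\in\cS^q$. By \aI{}, its laws given the two starting points are $\Prob^{e(q)}$ and $\Prob^{e(\tau_aq)}$. By \eqref{eq:principle}, the conditional law of $M^a_1$ at time $t$ is distributed like $e(R_t)$ in the first case and like $e(\tau_aR_t)$ in the second. Lemma \ref{lem:dyn}\ref{it:chain} and \eqref{eq:same} now show that $\rho'$ and $\tau_a\rho$ are $q$-compatible for all $\rho,\rho'$ in the support of the law of $R_t$. The same holds for $a=0$, by the lemma applied to $M$.

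By Lemma \ref{lem:translates}, all measures in this support are translates of $\Law(\sigma_tZ)$ for one constant $\sigma_t\ge0$. So there is an $\cF_t$-measurable random variable $L_t$ with
\begin{equation}\label{eq:Rt}
R_t=\tau_{L_t}\Law(\sigma_tZ).
\end{equation}
This extends to $t=0$ and $t=1$ with $L_0=0$, $\sigma_0=1$ and $L_1=B$, $\sigma_1=0$. The function $e_t(b)\coloneqq\E[e(b+\sigma_tZ)]$ is bounded, continuous and strictly increasing, and $M_t=e_t(L_t)$. Hence $L$ generates $(\cF_t)$.

The martingales \eqref{eq:dirac} are continuous in probability, so $t\mapsto R_t$ is weakly continuous in probability. Since $L_t$ and $\sigma_t$ can be read off from the quartiles of $R_t$, the process $L$ is continuous in probability and $t\mapsto\sigma_t$ is continuous.

\smallskip

\noindent\textit{Step 2: the law of $L_t$.} By \aT{}, the law of $(M^a_0,M^a_t)$ belongs to $\cS^q$. By \eqref{eq:dirac} and \eqref{eq:Rt}, its rows are the laws of $e_t(L_t)$ and $e_t(L_t+a)$. So $\Law(L_t)$ is $q$-compatible with all its translates, and Lemma \ref{lem:translates} gives constants $m_t\in\R$ and $c_t\ge0$ with
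\begin{equation}\label{eq:Lt}
\Law(L_t)=\Law(m_t+c_tZ).
\end{equation}
The function $t\mapsto c_t$ is continuous on $(0,1]$, and $c_1=1$.

\smallskip

\noindent\textit{Step 3: restriction to $[s,1]$.} Let $s<1$ and suppose first that $\sigma_s>0$. By Lemma \ref{lem:dyn}\ref{it:restart}, the process $(M_{s+r(1-s)})_r$ has conditional law $\Prob^{\varphi(q)}$ given $\cF_s$, where $\varphi(z)=e(L_s+\sigma_sz)$. Comparing \eqref{eq:principle} with \eqref{eq:Rt}, we find that
\begin{equation}\label{eq:mult}
\sigma_{s+r(1-s)}=\sigma_s\sigma_r,\qquad0\le r\le1,
\end{equation}
and that $L_{s+r(1-s)}-L_s$ is independent of $\cF_s$ with the law of $\sigma_sL_r$. If $\sigma_s=0$, then $B$ is $\cF_s$-measurable and both statements are trivial.

By \eqref{eq:mult}, the continuous function $u\mapsto\sigma_{1-u}$ is multiplicative. It has the values $0$ at $0$ and $1$ at $1$. Hence $\sigma_t=(1-t)^\kappa$ for some $\kappa>0$. Thus $L$ has independent increments, and by \eqref{eq:Lt} the increment $L_t-L_s$ has the law of $c(s,t)Z$ plus a constant, where
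\begin{equation}\label{eq:c1}
c(s,t)=k\Big(\frac{t-s}{1-s}\Big)(t-s)^\kappa,\qquad k(r)\coloneqq r^{-\kappa}c_r.
\end{equation}

\smallskip

\noindent\textit{Step 4: restriction to $[0,t]$.} Let $0<t<1$. We have $c_t>0$, since otherwise $q$ would be a translate of $\Law(\sigma_tZ)$ with $\sigma_t<1$. By \aT{}, the process $(M_{rt})_r$ has law $\Prob^{\varphi(q)}$ with $\varphi(z)=e_t(m_t+c_tz)$. By \eqref{eq:principle}, the conditional law of $L_t$ given $\cF_{rt}$ is a translate of $\Law(c_t\sigma_rZ)$. With $r=s/t$ this reads
\begin{equation}\label{eq:c2}
c(s,t)=k(t)\,(t-s)^\kappa.
\end{equation}
As $s$ runs through $(0,t)$, so does $(t-s)/(1-s)$. Hence \eqref{eq:c1} and \eqref{eq:c2} show that $k$ is constant on $(0,1)$. By continuity it equals $k(1)=1$, and $c(s,t)=(t-s)^\kappa$.

\smallskip

\noindent\textit{Step 5: conclusion.} Writing $B=\sum_{i=1}^n(L_{i/n}-L_{(i-1)/n})$, we see that $q$ is stable of index $1/\kappa$. Let $\hat L$ be the L\'evy process with $\hat L_1\sim q$. Both $L$ and $\hat L$ have independent increments, and the laws of these increments agree up to translations. So $L$ has the law of $\hat L$ plus a deterministic function that vanishes at $0$ and $1$. By \eqref{eq:dirac}, the rules $\cD$ and $\cD^q$ have the same laws $\Prob^\nu$. They also have the same endpoint rule. By \aI{}, each of them consists of the mixtures $\int\Prob^{\pi_x}\,\mu(dx)$ with $\pi\in\cS^q$. Hence $\cD=\cD^q$.

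\smallskip

The last assertion of the theorem follows, because $\cS^q$ satisfies \aP{} and the argument above starts from an arbitrary $q$ that represents the endpoint rule.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sbm}}

It remains to derive positivity from the continuity of paths. We use the classical fact that the transition kernel of a regular one-dimensional diffusion has, in the interior of the state interval, a strictly positive density with respect to the speed measure, and that the speed measure charges every open subinterval. See \cite[Section 4.11]{IM65} or \cite[Chapter II.1]{BS02}.

\begin{lemma}\label{lem:win}
Let $\cD$ satisfy \aI{}, \aM{} and \aT{} and consist of continuous martingales. For $u\in[0,1]$ let $V^u\in\cD$ start at $u$ and end in $\{0,1\}$. Then the law of $V^u_t$ has support $[0,1]$ for all $u,t\in(0,1)$.
\end{lemma}

\begin{proof}
Let $M\sim\Prob^\lambda$. By \aM{} we may take $V^u_t=\Prob(M_1>1-u\,\vert\,\cF_t)$. This is increasing in $u$, so $\E\vert V^u_t-V^{u'}_t\vert=\vert u-u'\vert$. By Lemma \ref{lem:dyn}\ref{it:restart}, the processes $(V^u_{1-\exp(-r)})_{r\ge0}$ form a time-homogeneous Markov family on $[0,1]$. It has continuous paths, and the preceding identity shows that it is Feller. It is therefore strong Markov.

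The points $0$ and $1$ are absorbing. Started at $u\in(0,1)$, the process converges to each of them with positive probability, so it visits every point of $(0,1)$ with positive probability. Thus it is a regular diffusion, and the quoted fact applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sbm}]
The rule $\cD^\gamma$ satisfies \aI{}, \aM{} and \aT{} by Theorem \ref{thm:stable}. Its elements are martingales in the filtration of a Brownian motion and an independent initial variable, so they are continuous. By \cite[Theorem 3.1]{BVBHK20}, a martingale on the line with square-integrable marginals is stretched Brownian motion if and only if it has the form \eqref{eq:levybass}, with $L$ a Brownian motion, on each irreducible component. This identifies $\cD^\gamma$.

\smallskip

Conversely, let $\cD$ be as in Lemma \ref{lem:win}. We show that its endpoint rule satisfies \eqref{eq:strict}. Suppose that $K_\theta$ is constant on an interval $[w_1,w_2]$ with $w_1<w_2$, where $0<\vert\theta\vert<1$. Then
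\begin{equation}\label{eq:other}
K_{-\theta}(w_1)<K_{-\theta}(w_2).
\end{equation}
Let $M\in\cD$ have endpoint law $[p_\theta,p_{-\theta}]$. Its laws given the two starting points are $\Prob^{p_\theta}$ and $\Prob^{p_{-\theta}}$. Put $\Phi_t(w)\coloneqq\Prob(M_1\le w\,\vert\,\cF_t)$. By \aM{}, under $\Prob^{p_{\pm\theta}}$ the process $1-\Phi(w)$ has the law of $V^u$ with $u=1-K_{\pm\theta}(w)$.

For $0<t<1$, let $\Sigma_t(w,w')\subseteq[0,1]^2$ be the support of the law of $(\Phi_t(w),\Phi_t(w'))$. It contains the corresponding supports under both conditional laws. By Lemma \ref{lem:dyn}\ref{it:chain}, it is totally ordered in the coordinatewise order. We reach a contradiction for each possible value of $K_\theta$ on $[w_1,w_2]$.
\begin{itemize}
\item \textit{The value lies in $(0,1)$.} Under $\Prob^{p_\theta}$ we have $\Phi_t(w_1)=\Phi_t(w_2)$, so $\Sigma_t(w_1,w_2)$ contains the whole diagonal by Lemma \ref{lem:win}. By \eqref{eq:other} it also contains a point $(u_1,u_2)$ with $u_1<u_2$. This point is not comparable with $(u,u)$ for $u_1<u<u_2$.
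\item \textit{The value is $0$.} Under $\Prob^{p_\theta}$ we have $\Phi_t(w_2)=0$. By \eqref{eq:half} and Lemma \ref{lem:win}, the set $\Sigma_t(w_2,1/2)$ contains the corner $(0,1)$ of the square. Under $\Prob^{p_{-\theta}}$, the vector $(\Phi_t(w_2),\Phi_t(1/2))$ converges as $t\to0$ to $(K_{-\theta}(w_2),K_{-\theta}(1/2))$. By \eqref{eq:other} and \eqref{eq:half}, for small $t$ the set $\Sigma_t(w_2,1/2)$ therefore contains a point $(u_1,u_2)$ with $u_1>0$ and $u_2<1$. This point is not comparable with the corner.
\item \textit{The value is $1$.} The previous argument applies to $\Sigma_t(1/2,w_1)$.
\end{itemize}
This proves \eqref{eq:strict}. The proof of Theorem \ref{thm:static}\ref{it:converse} used \aP{} only through \eqref{eq:strict}. Hence the endpoint rule is $\cS^q$ for some $q\in\QQ$, and in particular it satisfies \aP{}. By Theorem \ref{thm:stable}, $q$ is stable and $\cD=\cD^q$.

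Finally, let $L$ be the c\`adl\`ag L\'evy process with $L_1\sim q$, and put $\psi(t,b)\coloneqq\E[\arctan(b+L_{1-t})]$. This function is jointly continuous and strictly increasing in $b$. The c\`adl\`ag martingale $\psi(t,L_t)$ belongs to $\cD$, so it is continuous. Hence $L$ has no jumps, $q$ is Gaussian, and $\cD=\cD^\gamma$.
\end{proof}

{\footnotesize
\begin{thebibliography}{BVBHK20}

\bibitem[AM26a]{AM26a} B.~Acciaio and A.~Marini. Existence of $q$-Bass martingales in the semidiscrete setting. arXiv:2607.15872, 2026.

\bibitem[AM26b]{AM26b} B.~Acciaio and A.~Marini. Fixed points for the $q$-Bass martingale: existence, stability, and convergence. arXiv:2609.07351, 2026.

\bibitem[Bas83]{Bas83} R.~F. Bass. Skorokhod imbedding via stochastic integrals. In \textit{S\'eminaire de Probabilit\'es XVII}, Lecture Notes in Math.\ 986, pages 221--224. Springer, 1983.

\bibitem[BBBL26]{BBBL26} J.~Backhoff, M.~Beiglb\"ock, G.~Bifronte, and A.~Ley. Bridging classical and martingale Schr\"odinger bridges. arXiv:2604.01299, 2026.

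\bibitem[BGH13]{BGH13} S.~Berry, A.~Gandhi, and P.~Haile. Connected substitutes and invertibility of demand. \textit{Econometrica}, 81(5):2087--2111, 2013.

\bibitem[BHP26]{BHP26} M.~Beiglb\"ock, M.~Hasenbichler, and G.~Pammer. Bass martingales need not stretch. arXiv:2611.06758, 2026.

\bibitem[BJ16]{BJ16} M.~Beiglb\"ock and N.~Juillet. On a problem of optimal transport under marginal martingale constraints. \textit{Ann. Probab.}, 44(1):42--106, 2016.

\bibitem[BS02]{BS02} A.~N. Borodin and P.~Salminen. \textit{Handbook of Brownian Motion: Facts and Formulae}. Birkh\"auser, second edition, 2002.

\bibitem[BVBHK20]{BVBHK20} J.~Backhoff-Veraguas, M.~Beiglb\"ock, M.~Huesmann, and S.~K\"allblad. Martingale Benamou--Brenier: a probabilistic perspective. \textit{Ann. Probab.}, 48(5):2258--2289, 2020.

\bibitem[BVBST23]{BVBST23} J.~Backhoff-Veraguas, M.~Beiglb\"ock, W.~Schachermayer, and B.~Tschiderer. Existence of Bass martingales and the martingale Benamou--Brenier problem in $\R^d$. arXiv:2306.11019, 2023.

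\bibitem[CHL21]{CHL21} A.~Conze and P.~Henry-Labord\`ere. Bass construction with multi-marginals: lightspeed computation in a new local volatility model. SSRN 3853085, 2021.

\bibitem[DM10]{DM10} B.~De~Meyer. Price dynamics on a stock market with asymmetric information. \textit{Games Econom. Behav.}, 69(1):42--71, 2010.

\bibitem[Fel71]{Fel71} W.~Feller. \textit{An Introduction to Probability Theory and Its Applications, Vol.~II}. Wiley, second edition, 1971.

\bibitem[Fuc63]{Fuc63} L.~Fuchs. \textit{Partially Ordered Algebraic Systems}. Pergamon Press, 1963.

\bibitem[HT19]{HT19} M.~Huesmann and D.~Trevisan. A Benamou--Brenier formulation of martingale optimal transport. \textit{Bernoulli}, 25(4A):2729--2757, 2019.

\bibitem[IM65]{IM65} K.~It\^o and H.~P. McKean. \textit{Diffusion Processes and Their Sample Paths}. Springer, 1965.

\bibitem[JM20]{JM20} B.~Jourdain and W.~Margheriti. A new family of one dimensional martingale couplings. \textit{Electron. J. Probab.}, 25, 2020.

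\bibitem[Lev70]{Lev70} M.~V. Levine. Transformations that render curves parallel. \textit{J. Math. Psych.}, 7(3):410--443, 1970.

\bibitem[Low08]{Low08} G.~Lowther. Fitting martingales to given marginals. arXiv:0808.2319, 2008.

\bibitem[Mar26]{Mar26} A.~Marini. $q_x$-Bass martingales: optimality, existence and convergence. arXiv:2610.20920, 2026.

\bibitem[Sat99]{Sat99} K.~Sato. \textit{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem[Tsc24]{Tsc24} B.~Tschiderer. $q$-Bass martingales. arXiv:2402.05669, 2024.

\end{thebibliography}}

\end{document}
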